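# Instance-Optimal Learning of Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples are needed to learn a given parameter of a discrete graphical model? Known guarantees give sufficient conditions, mostly for maximal cliques. We determine the answer for each individual model with $\ell_1$-bounded interactions in a centered basis. The result covers every linear function of the parameters around a vertex and every sample size, and it is tight up to dimension-free constants when the failure probability is polynomially small. A polynomial-time estimator, *Balanced Interaction Screening*, attains it. We also prove that every such model, at any temperature and with no degree bound, arises from another distribution by independent noise of dimension-free rate. Product distributions are therefore the hardest instances. This settles a question of Vuffray, Misra and Lokhov on restricted strong convexity. It also gives a formula for the minimax error of any interaction on any hypergraph, in terms of the hypergraph alone.

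## 1 Introduction

The parameters of a graphical model describe the direct interactions behind a high-dimensional distribution. Some can be learned from a number of samples logarithmic in the dimension $p$, while others appear to be much harder. One would like to know which parameters are hard, how hard they are, and whether tractable estimators lose anything by avoiding the likelihood.

Efficient learning began with trees [5]. Bresler [2] treated Ising models of bounded degree, and Interaction Screening [20] brought the sample complexity close to the lower bound of [18]. Larger alphabets and multi-body interactions followed in [10, 13, 22]. Vuffray, Misra and Lokhov [21] unified these cases. Their estimator GRISE handles an arbitrary basis and reaches accuracy $\alpha$ with $O(\rho^{-2}\alpha^{-4}\log p)$ samples, where $\rho$ is the constant in a *local learnability condition*. They verified this condition for maximal cliques.

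Several questions were left open in [21]. The information-theoretic limits for general models were unknown, and it was unclear whether $\alpha^{-4}$ is necessary. A dimension-free learnability constant in the $\ell_2$-norm, known as restricted strong convexity, was proved only for pairwise models of bounded chromatic number. For Ising models, dimension-free variance bounds also follow from the conditioning argument of [6]. Non-maximal parameters are less well understood. The general bounds use $p^{O(L)}$ samples for interactions of order $L$ [13, 4], and Gaitonde and Mossel [8] asked whether a polynomial loss can be avoided even for the fields of an Ising model.

We answer these questions with three results.

1. A modulus built from the local learnability condition is the optimal estimation error *at each model*. A polynomial-time estimator attains it and supplies a confidence interval of optimal length (Theorems 1 and 2).
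2. Every model contains a dimension-free amount of independent noise (Theorem 3). Local learnability in any basis and any norm therefore only needs to be checked on product distributions.
3. On any hypergraph, the minimax error for an interaction is the value of an explicit convex program (Theorem 4). If the hypergraph is closed under inclusion, the sample complexity is proportional to the number of hyperedges containing that interaction.

Several ingredients have a history. Moduli of continuity were developed by Donoho and Liu [7], and their instance-wise use follows Cai and Low [3]. Bias correction by balancing weights comes from [12, 1, 11], and fitting the nuisance parameters with related weights appears in [19]. Entrywise optimal estimation of Gaussian graphical models is studied in [17]. Hajek and Berger [9] discovered the noise decomposition for binary fields of bounded degree, and Newman [16] connected it to zeros of partition functions. Our version allows general alphabets and unbounded degree, with an explicit rate. Its inductive proof is in the spirit of [15]. To our knowledge, the decomposition has not been used for learning before.

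## 2 Problem formulation

This Section fixes the models, the estimation targets and the quantity that governs their difficulty.

### 2.1 Families of models

We follow the setting of [21]. Each vertex $j\in\mathcal V=\{1,\dots,p\}$ carries a variable $\sigma_j$ in an alphabet $\mathcal A_j$ with $2\le|\mathcal A_j|\le q$. A model is a distribution

$$\mu_\theta(\sigma)\propto e^{H(\sigma)},\qquad H=\sum_{k\in\mathcal K}\theta_kf_k ,$$

where $f_k$ depends on a nonempty set $\partial k$ of at most $L$ variables. Let $\mathcal K_u=\{k:u\in\partial k\}$, let $K_u=|\mathcal K_u|$, and let $\theta_u=(\theta_k)_{k\in\mathcal K_u}$.

Write $A_j$ for the operator that averages a function uniformly over $\sigma_j$. The locally centered functions $g_{uk}=(I-A_u)f_k$ are normalized so that $|g_{uk}|\le1$. For $x\in\mathbb R^{\mathcal K_u}$ put

$$F_x=\sum_{k\in\mathcal K_u}x_kg_{uk}.$$

The conditional law of $\sigma_u$ is proportional to $\exp(F_{\theta_u})$. We consider the class

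$$\Theta(\gamma,\hat\gamma)=\{\theta:\ \|F_{\theta_u}\|_\infty\le\gamma\ \text{ and }\ \|\theta_u\|_1\le\hat\gamma\ \text{ for all }u\},$$

with known bounds $\hat\gamma\ge\gamma\ge1$. One can always take $\gamma=\hat\gamma$. We assume neither sparsity nor decay of correlations.

A basis is *centered* if $g_{uk}=f_k$ whenever $u\in\partial k$. Let $\mathcal H$ be a hypergraph containing all singletons. Two centered families on $\mathcal H$ will be called *standard*:

- the binary monomials $\prod_{j\in T}\sigma_j$, for $T\in\mathcal H$;
- the indicator functions $\prod_{j\in T}(\mathbf 1\{\sigma_j=s_j\}-1/|\mathcal A_j|)$, for $T\in\mathcal H$ and all configurations $s$ on $T$.

Every model of order $L$ belongs to a standard family.

### 2.2 Estimation targets

We observe i.i.d. samples $\sigma^{(1)},\dots,\sigma^{(n)}$ from $\mu_{\theta^*}$. We estimate $a\cdot\theta_u^*$ for a given vertex $u$ and a given $a\in\mathbb R^{\mathcal K_u}$. Examples are single parameters and, in a centered basis, the values of the *potential* on a hyperedge $S\ni u$,

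$$\vartheta_S(s)=\sum_{k:\,\partial k=S}\theta^*_kf_k(s).$$

Potentials are identifiable even when the basis is redundant, so we do not need the constraint sets used in [21].

### 2.3 The learnability modulus

Let $\|\cdot\|$ be a seminorm measuring the error on the target parameters. The local learnability condition of [21] reads

$$\mathbb E_{\theta^*}[F_x^2]\ge\rho\|x\|^2\quad\text{for all }x. \tag{C1}$$

It is scale-invariant and so ignores the $\ell_1$ bound. The next quantity takes that bound into account.

**Definition 1 (Learnability Modulus).** For $\lambda>0$, let

$$\omega_a(\lambda)=\max\{a\cdot x:\ \|x\|_1\le1,\ \mathbb E_{\theta^*}[F_x^2]\le\lambda^2\}.$$

The modulus depends on $\theta^*$. It is nondecreasing, and rescaling $x$ shows that $\omega_a(c\lambda)\le c\,\omega_a(\lambda)$ for $c\ge1$.

Suppose that $\|x\|=\max_{a\in\mathcal N}|a\cdot x|$ and that $\rho$ is the best constant in (C1). Then $\max_{a\in\mathcal N}\omega_a(\lambda)/\lambda$ increases to $\rho^{-1/2}$ as $\lambda\downarrow0$. Thus (C1) describes the slope of the modulus at zero.

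## 3 Balanced interaction screening

This Section presents an estimator whose error is bounded by the modulus, and a matching lower bound for all estimators.

### 3.1 The estimator

Fix $u$ and $a$. Write $\langle\cdot\rangle$ for the uniform average over $s\in\mathcal A_u$. For sample $t$ and $\theta\in\mathbb R^{\mathcal K_u}$, put

$$s_t=\sigma_u^{(t)},\quad g_{k,t}(s)=g_{uk}(s,\sigma^{(t)}_{\setminus u}),\quad F_{\theta,t}=\sum_k\theta_kg_{k,t},\quad \pi_{\theta,t}=\frac{e^{F_{\theta,t}}}{\langle e^{F_{\theta,t}}\rangle}.$$

**Algorithm 1: Balanced Regularized Interaction Screening Estimator (BRISE).** Given $\delta\in(0,1)$, set $\lambda=\sqrt{\log(6K_u/\delta)/n}$.

*Step 1: Balance.* Among functions $\psi_1,\dots,\psi_n:\mathcal A_u\to\mathbb R$ with $\langle\psi_t\rangle=0$, minimize

$$\max_{k\in\mathcal K_u}\Big|a_k-\frac1n\sum_t\langle\psi_tg_{k,t}\rangle\Big|+\lambda\Big(\frac1n\sum_t\|\psi_t\|_\infty^2\Big)^{1/2}. \tag{1}$$

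Let $\hat\omega$ be the minimum, and let $w_t=\|\psi_t\|_\infty$.

*Step 2: Screen.* Let $\tilde\theta$ minimize $\frac1n\sum_tw_t\exp(-F_{\theta,t}(s_t))$ over

$$\Theta_n=\{\theta:\ \|\theta\|_1\le\hat\gamma,\ \|F_{\theta,t}\|_\infty\le\gamma\text{ for all }t\}.$$

*Step 3: Correct.* Return $\hat\omega$ and

$$\widehat T=a\cdot\tilde\theta+\frac1n\sum_t\frac{\psi_t(s_t)}{\pi_{\tilde\theta,t}(s_t)}.$$

Step 1 identifies the samples that carry information about the target, without looking at $\sigma_u$. At low temperature these samples may be rare, and an unweighted fit need not be accurate on them. For this reason Step 2 weights the screening objective by $w_t$.

Step 1 is a second-order cone program, and Step 2 is a smooth convex program over a polytope. Both have size polynomial in $n$, $q$ and $K_u$. Approximate solutions suffice: a factor $2$ in Step 1 and an additive error $\hat\omega$ in Step 2 change only the absolute constants below.

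### 3.2 Error bound and optimality at each model

**Theorem 1 (Error Bound for BRISE).** *There is an absolute constant $C_0$ with the following property. For any basis, any $\theta^*\in\Theta(\gamma,\hat\gamma)$, and any $u$, $a$ and $n$, with probability at least $1-\delta$,*

$$|\widehat T-a\cdot\theta_u^*|\le C_0\,q\hat\gamma e^{7\gamma}\,\hat\omega\qquad\text{and}\qquad\hat\omega\le6\sqrt{qe^\gamma}\;\omega_a(\lambda).$$

The first inequality gives a confidence interval computable from the data. The second bounds its length by the modulus of the unknown model.

**Theorem 2 (Lower Bound at Each Model).** *Let the basis be centered. Let $0<\eta\le1$, $\theta^*\in\Theta(\gamma-\eta,\hat\gamma-\eta)$, $\delta\le1/16$ and $\lambda_0=\sqrt{\log(1/\delta)/(4n)}$.*

1. *There is $\theta'\in\Theta(\gamma,\hat\gamma)$ such that every estimator of $a\cdot\theta_u$ errs by at least $\eta\,\omega_a(\lambda_0)/2$ with probability greater than $\delta$, under $\theta^*$ or under $\theta'$.*
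2. *Every confidence interval with coverage $1-\delta$ on $\Theta(\gamma,\hat\gamma)$ has length at least $\eta\,\omega_a(\lambda_0)$ with probability at least $1/2-\delta$ under $\theta^*$ itself.*

Both theorems are proved in Appendix A. If $\delta\le1/(16K_u)$, then $\lambda\le3\lambda_0$. The two bounds then match up to a factor depending only on $q,\gamma,\hat\gamma$ and $\eta$. This factor involves neither $n$, $p$, $L$, the hypergraph nor the target. In particular, the full likelihood gains at most a constant factor over a single conditional distribution.

For a seminorm $\|x\|=\max_{a\in\mathcal N}|a\cdot x|$, run BRISE for each $a\in\mathcal N$ with failure probability $\delta/|\mathcal N|$. Then choose $\hat\theta_u$ to minimize $\max_a|a\cdot\hat\theta_u-\widehat T_a|$. This at most doubles the largest error. Since (C1) gives $\omega_a(\lambda)\le\lambda/\sqrt\rho$, we obtain the following.

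**Corollary 1.** *Under (C1), in any basis, $\|\hat\theta_u-\theta_u^*\|\le\alpha$ with probability at least $1-\delta$ once*

$$n\ge C\,\frac{q^3\hat\gamma^2e^{15\gamma}}{\rho\,\alpha^2}\log\frac{6K_u|\mathcal N|}{\delta},$$

*where $C$ is an absolute constant.*

This replaces $\rho^{-2}\alpha^{-4}$ by $\rho^{-1}\alpha^{-2}$ for the $\ell_\infty$-norm on any target set.

## 4 Reduction to product distributions and minimax rates

The modulus involves expectations under a Gibbs measure that may have long-range order. This Section shows that its worst case is nevertheless explicit.

### 4.1 The noise inside a graphical model

**Theorem 3 (Noise Decomposition).** *For any basis and any $\theta\in\Theta(\gamma,\hat\gamma)$, put*

$$\varepsilon=\frac{e^{-2\gamma}}{32L\hat\gamma}. \tag{2}$$

*There is a probability distribution $\nu$ such that the following procedure has law exactly $\mu_\theta$. Draw $y\sim\nu$. Then, independently for each vertex $j$, replace $y_j$ by a uniform letter with probability $\varepsilon$.*

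*The same holds for $\mu_\theta$ conditioned on the values of any set of variables.*

The proof is in Appendix B. The factor $e^{-2\gamma}$ is needed, since one spin in a field $\gamma$ forces $\varepsilon\le2e^{-2\gamma}$. The factor $1/L$ is also needed, since $H=\sigma_1\cdots\sigma_L$ forces $(1-\varepsilon)^L\ge\tanh1$.

### 4.2 From product distributions to local learnability

Given $y$, the variables in Theorem 3 are independent. The left side of (C1) is linear in the distribution. Hence, **for any basis and any norm, (C1) holds throughout $\Theta(\gamma,\hat\gamma)$ if it holds for all product distributions whose letters have probability at least $\varepsilon/q$.**

The same decomposition gives restricted strong convexity. A *maximal clique* is an inclusion-maximal set of the form $\partial k$. Let $h_k=\prod_{j\in\partial k}(I-A_j)f_k$. The nonsingular parametrization constant $\rho_u^{\rm NPC}$ of [21] is defined so that

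$$\mathbb E_{\sigma_u}\sum_{\sigma_{c\setminus u}}\Big(\sum_{\partial k=c}x_kh_k(\sigma_c)\Big)^2\ge\rho_u^{\rm NPC}\sum_{\partial k=c}x_k^2 \tag{3}$$

for every maximal clique $c\ni u$ and every admissible perturbation $x$.

**Corollary 2 (Dimension-Free Restricted Strong Convexity).** *For any basis, any $\theta^*\in\Theta(\gamma,\hat\gamma)$ and any $x$ satisfying (3),*

$$\mathbb E_{\theta^*}[F_x^2]\ge\rho_u^{\rm NPC}\Big(\frac{e^{-2\gamma}}{32qL\hat\gamma}\Big)^{L-1}\sum_{k\in\mathcal K_u:\ \partial k\text{ maximal}}x_k^2 .$$

The proof is in Appendix B. Proposition 1 of [21] controls one clique at a time. Corollary 2 controls all of them together, with the same exponent in $\gamma$ and no chromatic number.

By Theorem 1 of [21], GRISE itself therefore learns the maximal factors at a vertex to $\ell_2$-error $\alpha$ from $O(\alpha^{-4}\log(K_u/\delta))$ samples, for every fixed order $L$ and fixed $\rho_u^{\rm NPC}>0$. Appendix D.4 shows that $\alpha^{-4}$ is necessary in this norm. Thus the optimal power of $1/\alpha$ is four in $\ell_2$ and two in $\ell_\infty$.

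### 4.3 A minimax formula for every hypergraph

For $S\in\mathcal H$, consider real variables $z_T$ indexed by the hyperedges $T\supseteq S$. Define

$$\Omega_S(\lambda)=\max\Big\{z_S:\ \sum_T|z_T|\le1,\quad\sum_{U\supseteq S}\Big(\sum_{T\supseteq U}z_T\Big)^2\le\lambda^2\Big\}. \tag{4}$$

Here $U$ ranges over all vertex sets containing $S$. At most $2^L|\mathcal H|$ of them contribute. This convex program involves only the hypergraph.

For a nonempty target collection $\mathcal T\subseteq\mathcal H$, let $R_{\mathcal T}(n,\delta)$ be the minimax error. It is the infimum of those $\alpha$ for which some estimator, efficient or not, satisfies

$$\mathbb P_{\theta^*}\Big(\max_{S\in\mathcal T}\|\hat\vartheta_S-\vartheta_S\|_\infty>\alpha\Big)\le\delta\quad\text{for all }\theta^*\in\Theta(\gamma,\hat\gamma).$$

**Theorem 4 (Minimax Error on an Arbitrary Hypergraph).** *For every standard family, every $\mathcal T$, every $n$ and every $\delta\le1/(16p)$,*

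$$c\max_{S\in\mathcal T}\Omega_S\Big(\sqrt{\tfrac{\log(1/\delta)}n}\Big)\le R_{\mathcal T}(n,\delta)\le C\max_{S\in\mathcal T}\Omega_S\Big(\sqrt{\tfrac{\log(1/\delta)}n}\Big),$$

*where $c=c(L,q)>0$ and $C=C(L,q,\gamma,\hat\gamma)$. BRISE attains the upper bound.*

The proof is in Appendix C. Table 1 lists the resulting sample complexities, which are derived in Appendix D. In the table, $\kappa_S$ is the size of the largest *sunflower* with kernel $S$. This is the largest number of hyperedges $T\supsetneq S$ whose petals $T\setminus S$ are pairwise disjoint.

**Table 1.** Learning $\vartheta_S$ to accuracy $\alpha$ takes $\Theta(N\alpha^{-2}\log(1/\delta))$ samples. Here $L,q,\gamma,\hat\gamma$ are fixed, $\alpha\le\alpha_0(L,q)$, $\delta\le1/(16p)$ and $p\ge2L$.

| Hypergraph | Target $S$ | $N$ |
|---|---|---|
| Arbitrary | maximal hyperedge | $1$ |
| Graph | field at $u$ | $1+\deg u$ |
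| Closed under inclusion | any | number of hyperedges containing $S$ |
| All sets of size at most $L$ | size $s$ | $p^{L-s}$ |
| All sets with size in $\Lambda\ni1$ | size $s$ | $p^r$, where $r$ counts the sizes in $\Lambda$ above $s$ |
| Arbitrary | size $s$ | between $1+\kappa_S$ and $(1+\kappa_S)^{L-s}$ |

The last row classifies the easy parameters. An interaction can be learned from $O(\log p)$ samples, with polynomially small failure probability, exactly when it is not the kernel of arbitrarily large sunflowers. The fifth row shows that the exponent counts the higher orders present, whatever their sizes. For example, a field in a pure $L$-spin model costs $p$ rather than $p^{L-1}$.

The second row gives a negative answer to the question of [8] in the worst case. BRISE does better on easier models.

**Example 1.** Consider the field at $u$ in an Ising model on the complete graph, and let $m=\mathbb E[\sigma_{\setminus u}]$. A perturbation has the form $F=\sigma_u(x_0+x\cdot\sigma_{\setminus u})$. Theorem 3 gives $\mathrm{Var}(x\cdot\sigma_{\setminus u})\ge\varepsilon\|x\|_2^2$. By Cauchy–Schwarz,

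$$\mathbb E[F^2]\ge(x_0+x\cdot m)^2+\varepsilon\|x\|_2^2\ge\frac{x_0^2}{1+\|m\|_2^2/\varepsilon}.$$

So BRISE needs only $O((1+\|m\|_2^2)\alpha^{-2}\log(p/\delta))$ samples, without knowing $m$.

## 5 Conclusion and open problems

In a centered basis, the learnability modulus determines the difficulty of every local linear target at each model, and a polynomial-time estimator attains it. For standard families its worst case occurs, up to constants, at a product distribution and can be computed from the hypergraph.

Our upper and lower bounds differ by factors exponential in $\gamma$, which we have not optimized. The lower bound requires a centered basis, since otherwise other vertices can carry additional information, as in Example 1 of [21]. We have not characterized the optimal error in all norms. Finally, BRISE solves separate programs for each target. It would be interesting to obtain its guarantees within the $\widetilde O(p^L)$ running time of [21].

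## References

[1] S. Athey, G. Imbens, S. Wager. Approximate residual balancing. *J. R. Stat. Soc. B*, 2018.

[2] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[3] T. Cai, M. Low. A framework for estimation of convex functions. *Statistica Sinica*, 2015.

[4] G. Chandrasekaran, A. Klivans. Learning the Sherrington–Kirkpatrick model even at low temperature. arXiv:2411.11174.

[5] C. Chow, C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*, 1968.

[6] Y. Dagan, C. Daskalakis, N. Dikkala, A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.

[7] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

[8] J. Gaitonde, E. Mossel. A unified approach to learning Ising models: beyond independence and bounded width. *STOC*, 2024.

[9] B. Hajek, T. Berger. A decomposition theorem for binary Markov random fields. *Ann. Probab.*, 1987.

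[10] L. Hamilton, F. Koehler, A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NeurIPS*, 2017.

[11] D. Hirshberg, S. Wager. Augmented minimax linear estimation. *Ann. Statist.*, 2021.

[12] A. Javanmard, A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 2014.

[13] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[14] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] T. Liggett, R. Schonmann, A. Stacey. Domination by product measures. *Ann. Probab.*, 1997.

[16] C. Newman. Decomposition of binary random fields and zeros of partition functions. *Ann. Probab.*, 1987.

[17] Z. Ren, T. Sun, C.-H. Zhang, H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 2015.

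[18] N. Santhanam, M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012.

[19] Z. Tan. Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Ann. Statist.*, 2020.

[20] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

[21] M. Vuffray, S. Misra, A. Lokhov. Efficient learning of discrete graphical models. *NeurIPS*, 2020. arXiv:1902.00600.

[22] S. Wu, S. Sanghavi, A. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*, 2019.

# Appendices

Appendix A proves the bounds at each model. Appendix B proves the noise decomposition and restricted strong convexity. Appendix C proves the minimax formula, and Appendix D evaluates it.

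## A Proofs of the bounds at each model

Call $(\sigma^{(t)}_{\setminus u})_{t\le n}$ the *design*. The functions $\psi_t$, the weights $w_t$ and the set $\Theta_n$ depend only on the design, and $\theta_u^*\in\Theta_n$. Given the design, the letters $s_t$ are independent. Their densities with respect to the uniform law are $\pi_{\theta_u^*,t}$.

For $\theta\in\Theta_n$, Jensen's inequality and $\langle F_{\theta,t}\rangle=0$ give $1\le\langle e^{F_{\theta,t}}\rangle\le e^\gamma$. Hence

$$e^{-2\gamma}\le\pi_{\theta,t}\le e^\gamma. \tag{5}$$

Put $W=(\frac1n\sum_tw_t^2)^{1/2}$, and define

$$\mathcal S(\theta)=\frac1n\sum_tw_te^{-F_{\theta,t}(s_t)},\qquad\mathcal M(\theta)=\frac1n\sum_t\frac{\psi_t(s_t)}{\pi_{\theta,t}(s_t)}.$$

Let $\overline{\mathcal S}(\theta)$ and $\overline{\mathcal M}(\theta)$ be their expectations given the design, for fixed $\theta$.

**Proposition 1 (Weighted Uniform Concentration).** *There is an absolute constant $C_1$ such that, given the design, with probability at least $1-\delta/2$,*

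$$\sup_{\Theta_n}|\mathcal S-\overline{\mathcal S}|\le\zeta\quad\text{and}\quad\sup_{\Theta_n}|\mathcal M-\overline{\mathcal M}|\le\zeta,\qquad\text{where }\zeta=C_1\hat\gamma e^{2\gamma}\lambda W.$$

**Proposition 2 (Existence of Balancing Weights).** *With probability at least $1-\delta/2$, we have $\hat\omega\le6\sqrt{qe^\gamma}\,\omega_a(\lambda)$.*

We deduce the theorem and then prove the propositions.

*Proof of Theorem 1.* Work on the events of both propositions. Put $x=\theta_u^*-\tilde\theta$ and $\Delta_t=F_{x,t}$. Then $\|x\|_1\le2\hat\gamma$, $\langle\Delta_t\rangle=0$ and $|\Delta_t|\le2\gamma$.

Optimality in Step 2 gives

$$2\zeta\ge\overline{\mathcal S}(\tilde\theta)-\overline{\mathcal S}(\theta_u^*)=\frac1n\sum_tw_t\frac{\langle e^{\Delta_t}-1-\Delta_t\rangle}{\langle\exp F_{\theta_u^*,t}\rangle}.$$

We use the elementary inequality $e^z-1-z\ge z^2/(2+|z|)$ from [20], together with $2+2\gamma\le2e^\gamma$. This yields

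$$\frac1n\sum_tw_t\langle\Delta_t^2\rangle\le4e^{2\gamma}\zeta. \tag{6}$$

Let $r_t=\log(\pi_{\theta_u^*,t}/\pi_{\tilde\theta,t})$. It equals $\Delta_t$ minus a constant lying between $\min\Delta_t$ and $\max\Delta_t$. Thus $r_t^2\le4\|\Delta_t\|_\infty^2\le4q\langle\Delta_t^2\rangle$. Also $r_t\le3\gamma$ by (5). Taylor's formula gives

$$0\le e^{r_t}-1-r_t\le2qe^{3\gamma}\langle\Delta_t^2\rangle.$$

Since $\langle\psi_t\rangle=0$, we have $\langle\psi_t(1+r_t)\rangle=\langle\psi_t\Delta_t\rangle$. Moreover, $\overline{\mathcal M}(\tilde\theta)=\frac1n\sum_t\langle\psi_te^{r_t}\rangle$. Using $|\psi_t|\le w_t$ and (6), we find

$$\Big|\overline{\mathcal M}(\tilde\theta)-\sum_kx_k\frac1n\sum_t\langle\psi_tg_{k,t}\rangle\Big|\le8qe^{5\gamma}\zeta.$$

Finally, $\widehat T-a\cdot\theta_u^*=\mathcal M(\tilde\theta)-a\cdot x$. Therefore

$$|\widehat T-a\cdot\theta_u^*|\le2\hat\gamma\max_k\Big|a_k-\frac1n\sum_t\langle\psi_tg_{k,t}\rangle\Big|+9qe^{5\gamma}\zeta.$$

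By (1) and the definition of $\zeta$, this is at most $C_0q\hat\gamma e^{7\gamma}\hat\omega$. ∎

### A.1 Uniform concentration

*Proof of Proposition 1.* Discard the terms with $w_t=0$. First consider summands $c_te^{\theta\cdot b_t}$, where the pairs $(c_t,b_t)$ are independent and satisfy

$$|c_t|\le w_t,\qquad\|b_t\|_\infty\le2,\qquad|\theta\cdot b_t|\le2\gamma\ \text{ on }\Theta_n.$$

The map $v\mapsto c_t(e^{\min(v/w_t,\,2\gamma)}-1)$ vanishes at zero and is $e^{2\gamma}$-Lipschitz. The contraction principle [14, Theorem 4.12] states that such maps increase an absolute Rademacher average by at most twice their Lipschitz constant. Let $\xi_t$ be independent random signs. By symmetrization and contraction, the expected uniform deviation is at most

$$\frac2n\mathbb E\Big|\sum_t\xi_tc_t\Big|+\frac{4e^{2\gamma}\hat\gamma}n\,\mathbb E\Big\|\sum_t\xi_tw_tb_t\Big\|_\infty\le\frac W{\sqrt n}\Big(2+8e^{2\gamma}\hat\gamma\sqrt{2\log(2K_u)}\Big).$$

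The process $\mathcal S$ has this form. The process $\mathcal M$ is an average over $s\in\mathcal A_u$ of such processes, with $c_t=\psi_t(s_t)$ and $b_{t,k}=g_{k,t}(s)-g_{k,t}(s_t)$. The bound on the expectation therefore applies to both.

Changing one letter $s_t$ changes either supremum by at most $2e^{2\gamma}w_t/n$. By the bounded differences inequality, each supremum exceeds its mean by more than $e^{2\gamma}W\sqrt{2\log(4/\delta)/n}$ with probability at most $\delta/4$. ∎

### A.2 Balancing weights

*Proof of Proposition 2.* Let $\mathbb E'$ denote expectation when $\sigma_{\setminus u}$ has its true law and $\sigma_u$ is independent and uniform. Let $\omega'$ be the modulus at $\lambda$ defined with $\mathbb E'$. The conditional density of $\sigma_u$ is at most $e^\gamma$, so $\mathbb E_{\theta^*}[F_x^2]\le e^\gamma\mathbb E'[F_x^2]$. Hence $\omega'\le e^{\gamma/2}\omega_a(\lambda)$.

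Consider pairs $(x,F)$ with $F$ in the span of the $g_{uk}$, normed by $\max(\|x\|_1,\sqrt{\mathbb E'[F^2]}/\lambda)$. On the subspace of pairs $(x,F_x)$, the functional $a\cdot x$ has norm $\omega'$. The Hahn–Banach theorem provides a vector $b$ and a function $\psi$ in that span with

$$a_k=b_k+\mathbb E'[\psi g_{uk}],\qquad\|b\|_\infty+\lambda\sqrt{\mathbb E'[\psi^2]}=\omega'.$$

In particular, $A_u\psi=0$. Let $w(\sigma_{\setminus u})=\max_s|\psi(s,\sigma_{\setminus u})|$, and let $V^2=\mathbb E[w^2]\le q\,\mathbb E'[\psi^2]$. We test (1) with the centered functions

$$\psi'_t=\psi(\cdot,\sigma_{\setminus u}^{(t)})\,\mathbf 1\{w(\sigma_{\setminus u}^{(t)})\le V/\lambda\}.$$

Truncation changes each $\mathbb E'[\psi g_{uk}]$ by at most $\mathbb E[w\mathbf 1\{w>V/\lambda\}]\le\lambda V$.

We use Bernstein's inequality in the following form. An average of $n$ i.i.d. variables with variance at most $v$ and $|X-\mathbb EX|\le M$ exceeds its mean by more than $\lambda\sqrt{2v}+\frac23M\lambda^2$ with probability at most $e^{-n\lambda^2}$.

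For the variables $\pm\langle\psi'_tg_{k,t}\rangle$, take $v=V^2$ and $M=2V/\lambda$. Their deviations are then at most $3\lambda V$. For $\|\psi'_t\|_\infty^2$, take $v=V^4/\lambda^2$ and $M=V^2/\lambda^2$. Their average is then at most $4V^2$.

The total failure probability is at most $(2K_u+1)e^{-n\lambda^2}\le\delta/2$. Outside this event,

$$\hat\omega\le\|b\|_\infty+6\lambda V\le6\sqrt q\,\omega'.\qquad∎$$

### A.3 Lower bound

*Proof of Theorem 2.* Let $x$ attain $\omega_a(\lambda_0)$, and extend it by zero outside $\mathcal K_u$. Put $\theta'=\theta^*+\eta x$. At every vertex, both norms defining $\Theta$ change by at most $\eta$, so $\theta'\in\Theta(\gamma,\hat\gamma)$. The two target values differ by $\eta\,\omega_a(\lambda_0)$.

Because the basis is centered, $H$ changes by exactly $\eta F_x$, and $|\eta F_x|\le1$. Since $e^z\le1+z+z^2$ on $[-1,1]$,

$$\mathrm{KL}(\mu_{\theta^*}\|\mu_{\theta'})=\log\mathbb E_{\theta^*}[e^{\eta F_x}]-\eta\,\mathbb E_{\theta^*}[F_x]\le\lambda_0^2.$$

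Let $E$ be an event on the $n$ samples with $\mathbb P_{\theta'}(E)\le\delta$. Data processing gives

$$\mathbb P_{\theta^*}(E)\log(1/\delta)-\log2\le n\lambda_0^2=\tfrac14\log(1/\delta).$$

Since $\delta\le1/16$, it follows that $\mathbb P_{\theta^*}(E)\le1/2$.

If part 1 failed, the event that the estimate is less than $\eta\,\omega_a(\lambda_0)/2$ away from $a\cdot\theta_u^*$ would contradict this bound. For part 2, let $E$ be the event that the interval misses $a\cdot\theta'_u$. Under $\theta^*$, the interval then contains both target values with probability at least $1/2-\delta$. ∎

## B Proofs of the noise decomposition and restricted strong convexity

### B.1 Inverting the noise

For $\Lambda\subseteq\mathcal V$, define

$$Q_\Lambda=\prod_{j\in\Lambda}(I-\varepsilon A_j),\qquad Z_\Lambda=Q_\Lambda e^H.$$

Let $\mathcal D$ be the set of functions $D$ with $\|D\|_\infty\le2\gamma$ that can be written as a finite sum $\sum_mD_m$, where each $D_m$ depends on at most $L$ variables and $\sum_m\|D_m\|_\infty\le2\hat\gamma$.

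The set $\mathcal D$ is convex and closed under freezing variables. For every vertex $j$ and letter $s$, it contains the function

$$\tau\mapsto H(\tau^{j\to s})-H(\tau)=\sum_{k\in\mathcal K_j}\theta_k\big(g_{jk}(\tau^{j\to s})-g_{jk}(\tau)\big), \tag{7}$$

where $\tau^{j\to s}$ is $\tau$ with its $j$-th letter set to $s$. This is the only property of $H$ that we use, and conditioning preserves it.

Put $B=2e^{2\gamma}$ and $b=\varepsilon B=1/(16L\hat\gamma)$.

**Proposition 3 (Positivity).** *For every $\Lambda$ and every $D\in\mathcal D$, we have pointwise*

$$Z_\Lambda>0\qquad\text{and}\qquad|Q_\Lambda e^{H+D}|\le BZ_\Lambda.$$

*Proof of Theorem 3.* The noise acts on mass functions as $\prod_j((1-\varepsilon)I+\varepsilon A_j)$. The $A_j$ are commuting projections, so the inverse of this operator is $(1-\varepsilon)^{-p}Q_{\mathcal V}$. The inverse preserves total mass. By Proposition 3, $\nu=(1-\varepsilon)^{-p}Q_{\mathcal V}\mu_\theta$ is positive, and hence is the required distribution. ∎

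*Proof of Proposition 3.* We use induction on $|\Lambda|$. The case $\Lambda=\emptyset$ is immediate. Assume the statement for all proper subsets of $\Lambda$.

*Positivity.* Let $\Lambda'\subsetneq\Lambda$ and $j\notin\Lambda'$. With $D$ as in (7), we have $Z_{\Lambda'}(\sigma^{j\to s})=(Q_{\Lambda'}e^{H+D})(\sigma)$. Applying the hypothesis and averaging over $s$ gives

$$A_jZ_{\Lambda'}\le BZ_{\Lambda'}. \tag{8}$$

Hence $Z_{\Lambda'\cup\{j\}}\ge(1-b)Z_{\Lambda'}$. Adding vertices one at a time, we obtain for every nonempty $R\subseteq\Lambda$

$$Z_\Lambda\ge(1-b)^{|R|}Z_{\Lambda\setminus R}>0. \tag{9}$$

*A local estimate.* Fix $\sigma$. Let $f$ depend only on the variables in a set $R\subseteq\Lambda$ with $|R|\le L$. Suppose that, for some $i\in R$, $f(\tau)=0$ whenever $\tau_i=\sigma_i$. Write $A_U=\prod_{j\in U}A_j$. For $D'\in\mathcal D$,

$$Q_\Lambda(fe^{H+D'})=\sum_{U\subseteq R}(-\varepsilon)^{|U|}A_U\big(f\,Q_{\Lambda\setminus R}e^{H+D'}\big).$$

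At $\sigma$, the terms with $i\notin U$ vanish. The hypothesis bounds $|Q_{\Lambda\setminus R}e^{H+D'}|$ by $BZ_{\Lambda\setminus R}$. Iterating (8) gives $A_UZ_{\Lambda\setminus R}\le B^{|U|}Z_{\Lambda\setminus R}$. Therefore

$$|Q_\Lambda(fe^{H+D'})(\sigma)|\le B\|f\|_\infty\,b(1+b)^{|R|-1}Z_{\Lambda\setminus R}(\sigma)\le2bB\|f\|_\infty Z_\Lambda(\sigma). \tag{10}$$

The last step uses (9) and $((1+b)/(1-b))^L\le2$.

*Telescoping.* Relabel $\Lambda$ as $\{1,\dots,\ell\}$, and let $D=\sum_mD_m\in\mathcal D$. Obtain $D^i$ and $D_m^i$ by freezing all variables other than $1,\dots,i$ at their values in $\sigma$. The value of $Q_\Lambda$ at $\sigma$ involves only configurations that agree with $\sigma$ outside $\Lambda$. On these configurations $D=D^\ell$, and so

$$e^D=e^{D(\sigma)}+\sum_m\sum_{i=1}^\ell(D_m^i-D_m^{i-1})\int_0^1e^{tD^i+(1-t)D^{i-1}}\,dt.$$

Each exponent in the integral belongs to $\mathcal D$. Each nonzero $f=D_m^i-D_m^{i-1}$ satisfies the assumptions of (10), with $\|f\|_\infty\le2\|D_m\|_\infty$. For a given $m$, at most $L$ values of $i$ contribute. The norms of these functions thus sum to at most $4L\hat\gamma$. We conclude that

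$$|Q_\Lambda e^{H+D}(\sigma)|\le(e^{2\gamma}+8L\hat\gamma\,bB)Z_\Lambda(\sigma)=BZ_\Lambda(\sigma).\qquad∎$$

### B.2 A lower bound on second moments

Every function decomposes as $F=\sum_TF^{[T]}$, where

$$F^{[T]}=\prod_{j\in T}(I-A_j)\prod_{j\notin T}A_j\,F.$$

The component $F^{[T]}$ depends only on $\sigma_T$ and is centered in each of its variables. Let $\|G\|_U^2$ denote the uniform average of $G^2$ over $\sigma_U$.

**Lemma 1.** *If $\sigma$ is obtained from $y\sim\nu$ as in Theorem 3, then every function $F$ satisfies*

$$\mathbb E[F(\sigma)^2]\ge\mathbb E_y\sum_U\varepsilon^{|U|}\Big\|\sum_{T\supseteq U}(1-\varepsilon)^{|T\setminus U|}F^{[T]}(\cdot,y_{T\setminus U})\Big\|_U^2.$$

*Proof.* Condition on $y$ and on the set $R$ of replaced variables. Then $\sigma_R$ is uniform, and $F=\sum_{U\subseteq R}G_U$, where

$$G_U=\sum_{T:\,T\cap R=U}F^{[T]}(\cdot,y_{T\setminus U}).$$

Each $G_U$ depends only on $\sigma_U$ and is centered in each of these variables. The $G_U$ are therefore orthogonal, and the conditional second moment equals $\sum_{U\subseteq R}\|G_U\|_U^2$.

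The event $U\subseteq R$ has probability $\varepsilon^{|U|}$. Given this event, a set $T\supseteq U$ satisfies $T\cap R=U$ with probability $(1-\varepsilon)^{|T\setminus U|}$. Jensen's inequality over $R$ completes the proof. ∎

*Proof of Corollary 2.* Condition on $\sigma_u$, and apply Lemma 1 to $F=F_x(\sigma_u,\cdot)$. Let $c\ni u$ be a maximal clique, and let $U=c\setminus\{u\}$. By maximality, $F^{[T]}=0$ for $T\supsetneq U$, and $F^{[U]}=\sum_{\partial k=c}x_kh_k(\sigma_u,\cdot)$. Keeping only these sets $U$ gives

$$\mathbb E[F_x^2\mid\sigma_u]\ge(\varepsilon/q)^{L-1}\sum_{c\ni u}\sum_{\sigma_{c\setminus u}}\Big(\sum_{\partial k=c}x_kh_k(\sigma_c)\Big)^2.$$

Take the expectation over $\sigma_u$ and use (2) and (3). ∎

## C Proof of the minimax formula

For $u\in S$ and a configuration $s$ on $S$, let $\omega_{S,s}$ be the modulus of the target $\vartheta_S(s)$ at $u$. As with $\omega_a$, we have $\Omega_S(c\lambda)\le c\,\Omega_S(\lambda)$ for $c\ge1$.

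**Proposition 4 (Product Distributions Are Hardest).** *Consider a standard family.*

1. *For every $\theta^*\in\Theta(\gamma,\hat\gamma)$ and every $s$, we have $\omega_{S,s}(\lambda)\le2(q/\varepsilon)^{L/2}\,\Omega_S(\lambda)$.*
2. *For some product model $\theta^*\in\Theta(\frac12,\frac12)$ and some $s$, we have $\omega_{S,s}(\lambda)\ge(44q)^{-L}\,\Omega_S(\lambda)$.*

*Proof of Theorem 4.* The number of basis functions and the number of pairs $(S,s)$ are both at most $(1+qp)^L$. Run BRISE for each target pair with failure probability $\delta(1+qp)^{-L}$. Since $\delta\le1/(16p)$, the resulting $\lambda$ is at most $C(L,q)\sqrt{\log(1/\delta)/n}$. Theorem 1 and part 1 give the upper bound. Theorem 2 with $\eta=1/2$ and part 2 give the lower bound. ∎

*Proof of Proposition 4.* For part 1, let $\|x\|_1\le1$ and $\mathbb E_{\theta^*}[F_x^2]\le\lambda^2$. Since the basis is centered, $F_x^{[T]}=\sum_{k\in\mathcal K_u:\,\partial k=T}x_kf_k$.

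Choose $y$ for which the sum in Lemma 1 is at most $\lambda^2$. For hyperedges $T\supseteq S$, define

$$z_T=(1-\varepsilon)^{|T|}F_x^{[T]}(s,y_{T\setminus S}).$$

Then $\|z\|_1\le1$. In Lemma 1, keep only the sets $U\supseteq S$. Bound each uniform average below by $q^{-|U|}$ times its term at $\sigma_U=(s,y_{U\setminus S})$. This gives

$$\lambda^2\ge(\varepsilon/q)^L\sum_{U\supseteq S}\Big(\sum_{T\supseteq U}z_T\Big)^2.$$

Thus $|z_S|\le(q/\varepsilon)^{L/2}\Omega_S(\lambda)$. The target evaluated at $x$ is $F_x^{[S]}(s)$, and $(1-\varepsilon)^{|S|}\ge1/2$. Part 1 follows.

For part 2, fix a letter $s_j$ at each vertex. In the monomial basis take $s_j=1$ and $\phi_j=\sigma_j$. In the indicator basis take $\phi_j=\mathbf 1\{\sigma_j=s_j\}-1/|\mathcal A_j|$. In both cases $\phi_j$ is centered, $|\phi_j|\le1$ and $\phi_j(s_j)\ge1/2$.

Let $\theta^*$ be the model with $H=\frac12\sum_j\phi_j$, and let $m_j=\mathbb E_{\theta^*}[\phi_j]$. For $t\in[0,\frac12]$, the law proportional to $e^{t\phi_j}$ has density at least $e^{-1}$ with respect to the uniform law. The variance of $\phi_j$ under it is therefore at least $1/(4eq)$. This variance is the derivative of the mean in $t$. Integrating gives $m_j\ge m:=1/(22q)$.

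Let $z$ attain $\Omega_S(\lambda)$. Let $x$ give the basis function $\prod_{j\in T}\phi_j$ the coefficient $m^Lz_T/\prod_{j\in T\setminus S}m_j$, with all other coefficients zero. Then $\|x\|_1\le1$. Writing $\phi_j/m_j=1+\xi_j$, we have

$$F_x=m^L\prod_{j\in S}\phi_j\sum_{U\supseteq S}\Big(\sum_{T\supseteq U}z_T\Big)\prod_{j\in U\setminus S}\xi_j.$$

The $\xi_j$ are independent, with mean zero and variance at most $m^{-2}$. Orthogonality gives $\mathbb E_{\theta^*}[F_x^2]\le\lambda^2$. The target evaluated at $x$ is $m^Lz_S\prod_{j\in S}\phi_j(s_j)\ge(m/2)^L\,\Omega_S(\lambda)$. ∎

## D Evaluation in special cases

Write $v_U=\sum_{T\supseteq U}z_T$, so that the quadratic constraint in (4) is $\|v\|_2\le\lambda$. By Theorem 4, a row of Table 1 follows from bounds of the form

$$c_L\min(1,\lambda\sqrt N)\le\Omega_S(\lambda)\le C_L\,\lambda\sqrt N. \tag{11}$$

### D.1 Hypergraphs closed under inclusion

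Suppose that $S\subseteq U\subseteq T\in\mathcal H$ implies $U\in\mathcal H$. This covers the first four rows. Let $N$ be the number of hyperedges containing $S$.

Möbius inversion gives $z_T=\sum_{U\supseteq T}(-1)^{|U\setminus T|}v_U$, where $U$ ranges over hyperedges. By Cauchy–Schwarz, $z_S\le\lambda\sqrt N$.

Conversely, take $v_U=t(-1)^{|U\setminus S|}/N$ on these hyperedges. Then $z_S=t$, $\|z\|_1\le2^Lt$ and $\|v\|_2=t/\sqrt N$. The choice $t=\min(2^{-L},\lambda\sqrt N)$ proves (11).

### D.2 Prescribed interaction orders

Let $0=d_0<d_1<\dots<d_r$ be the possible values of $|T\setminus S|$, and let $p'=p-|S|$.

Let $P$ be the polynomial of degree $r$ with $P(0)=1$ and roots $d_1,\dots,d_r$. Write $P(d)=\sum_{j\le r}c_j\binom dj$. Then

$$z_S=\sum_TP(|T\setminus S|)\,z_T=\sum_{|U\setminus S|\le r}c_{|U\setminus S|}\,v_U\le C_L\,p^{r/2}\lambda.$$

Conversely, Lagrange interpolation gives numbers $b_0=1,b_1,\dots,b_r$, bounded in terms of $L$, such that $\sum_ib_iQ(d_i)=0$ for every polynomial $Q$ of degree less than $r$. Put $z_T=tb_i/\binom{p'}{d_i}$ when $|T\setminus S|=d_i$. For $|U\setminus S|=j$,

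$$v_U=t\binom{p'}j^{-1}\sum_ib_i\binom{d_i}j.$$

This vanishes for $j<r$ and for $j>d_r$. Hence $z_S=t$, $\|z\|_1\le C_Lt$ and $\|v\|_2^2\le C_Lt^2p^{-r}$. This proves (11) with $N=p^r$.

### D.3 Sunflowers

The case $\kappa_S=0$ is covered by Appendix D.1. Otherwise, take a largest sunflower with kernel $S$. Put $z_S=t$, and put $z_T=-t/\kappa_S$ on its members.

Then $\|z\|_1=2t$ and $v_S=0$. Each $U\supsetneq S$ lies in at most one member, so $\|v\|_2^2\le2^Lt^2/\kappa_S$. This gives the lower bound in (11) with $N=\kappa_S$.

For the upper bound, let $X$ be the union of the petals, so that $|X|\le L\kappa_S$. By maximality, every hyperedge $T\supsetneq S$ meets $X$. Inclusion–exclusion gives, for every $z$,

$$z_S=\sum_{Y\subseteq X}(-1)^{|Y|}v_{S\cup Y}.$$

At most $(1+L\kappa_S)^{L-|S|}$ terms are nonzero, and Cauchy–Schwarz gives the upper bound.

### D.4 The Euclidean norm

Let $m=\lceil2\sqrt n\rceil$, and suppose that $p>m$. Consider Ising stars with center $u$, zero fields and $m$ couplings $\pm1/m$ with independent uniform signs. All these models lie in $\Theta(1,1)$.

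Reversing one sign gives a Kullback–Leibler divergence of at most $2n/m^2\le1/2$ between the laws of the samples. By Pinsker's inequality, every estimator gets each sign wrong with probability at least $1/4$. Its mean squared $\ell_2$-error is therefore at least $1/(4m)$.

Clipping the estimates to $[-1/m,1/m]$ can only reduce the error, and it bounds the squared error by $4/m$. Applying the previous bound to the clipped estimator, the squared error is at least $1/(8m)$ with probability at least $1/32$. Thus $\ell_2$-accuracy $\alpha$ with failure probability below $1/32$ requires $n=\Omega(\alpha^{-4})$ samples in high dimension.
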